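# Private Closeness Testing with Unequal Samples and Unequal Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to universal constants, when two distributions on $k$ symbols can be tested for equality from samples that differ both in size and in privacy requirement. This settles the central-model case of the heterogeneous testing problem of Canonne and Sun. The characterization is tight simultaneously in the domain size, the separation, the error probability, both sample sizes and both privacy levels. It covers pure, approximate and Gaussian differential privacy, and it allows either sample to be public.

The two samples do not pay for privacy separately. At constant separation and error, with a public sample of size $\sqrt k\lesssim n\le k^{2/3}$, an $\varepsilon$-private sample must have size $\Theta(k^2/n^2+k^3/(n^4\varepsilon))$. The second term comes from a new lower bound. The matching test averages a bounded-difference statistic over blocks of the larger sample and perturbs only the average. As a consequence, we also characterize closeness testing with unequal samples under adaptive corruptions.

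## 1 Introduction

In closeness testing we observe $n$ i.i.d. draws $X$ from an unknown distribution $p$ on $[k]$, and $m$ i.i.d. draws $Y$ from an unknown distribution $q$. We must decide whether $p=q$ or $\mathrm{TV}(p,q)\ge\alpha$. With equal sample sizes and constant error probability, $\Theta(\sqrt k/\alpha^2+k^{2/3}/\alpha^{4/3})$ draws are needed [CDVV14]. With unequal sizes $n\le m$, the larger sample can partly compensate for the smaller one, and the requirement becomes $n\gtrsim \sqrt k/\alpha^2+k/(\alpha^2\sqrt m)$ [BV15, DK16].

The two samples often come from different populations with different privacy requirements. A small consenting cohort may be compared with a large protected registry, or a public benchmark with confidential records. Canonne and Sun [CS24] formalized this by requiring $\varepsilon_1$-differential privacy (DP) for $X$ and $\varepsilon_2$-DP for $Y$. In the central model they gave an upper bound, based on subsampling and on the optimal test for $n=m$ and $\varepsilon_1=\varepsilon_2$ [Zha21]. The optimal trade-off remained unknown.

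**Does each sample pay only for its own privacy?** Three necessary conditions are immediate. The pair $(n,m)$ must suffice without privacy, and each of the two samples must suffice for private identity testing, in which the other distribution is known. These conditions are also sufficient when $n=m$ and $\varepsilon_1=\varepsilon_2$ [ASZ18, Zha21].

In general they are far from sufficient. Let $\alpha$ be constant, let $X$ be public with $n$ a large multiple of $\sqrt k$, and let $\varepsilon_2=1/k$. The three conditions ask only for $m\gtrsim k$. We show that the answer is $m\asymp k^2$.

### 1.1 Our contributions

We state privacy requirements through trade-off functions, which Section 3 reviews. A test is identified with its rejection probability $\varphi(X,Y)\in[0,1]$.

**Definition 1.1.** A test is *$(\alpha,\beta)$-accurate* if $\mathbb E\varphi\le\beta$ whenever $p=q$, and $\mathbb E\varphi\ge1-\beta$ whenever $\mathrm{TV}(p,q)\ge\alpha$. It is *$(f_1,f_2)$-private* if its decision is $f_1$-DP in $X$ for every fixed $Y$, and $f_2$-DP in $Y$ for every fixed $X$.

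The question is the following.

*For which $(k,\alpha,\beta,n,m,f_1,f_2)$ does an accurate and private test exist?*

By symmetry we take $n\le m$. We impose no order on the privacy levels. Write $L=\log(1/\beta)$ and
$$
G=\frac{n^2\alpha^2}{k+\sqrt{kn}+n\alpha},\qquad M_0=\frac{k^2L}{n^2\alpha^4},\qquad M=n+M_0 .
$$
Here $G$ is the signal available to a statistic of constant sensitivity, and $M$ is the number of draws from $q$ that a non-private test needs.

The requirement $f_j$ enters through a single integer $r_j$, its *privacy radius* (Definition 3.1). The radius is $\lceil\log(2/\beta)/\varepsilon\rceil$ under $\varepsilon$-DP, and it is $1$ for a public sample.

**Theorem 1.2.** There are universal constants $0<c<C$ with the following property. Let $k\ge2$, $n\le m$, $0<\alpha\le1/200$ and $0<\beta\le1/3$, and let $f_1,f_2$ be symmetric nontrivial trade-off functions. Consider the conditions
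$$
\text{(C1) } n\ge\kappa\,\frac{\sqrt{kL}+L}{\alpha^2},\qquad
\text{(C2) } m\ge\kappa M_0,\qquad
\text{(C3) } G\ge\kappa r_1,\qquad
\text{(C4) } \frac mM\,G\ge\kappa r_2 .
$$
If they hold with $\kappa=C$, then an $(\alpha,\beta)$-accurate $(f_1,f_2)$-private test exists. If such a test exists, then they hold with $\kappa=c$.

Our contributions are these.

- We prove the lower bound (C4), which ties the privacy cost of the larger sample to the size of the smaller one. It combines two obstructions, one for each summand of $M$.
- We give one test that is optimal in every regime, including small $\beta$. It uses $O(k+m)$ arithmetic operations, apart from drawing its random variables.
- We show that the same four conditions characterize testing under adaptive corruptions, with corruption budgets in place of the radii.

| Work | Setting | Requirement |
|---|---|---|
| [BV15, DK16] | no privacy | $m\gtrsim k^2/n^2$ |
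| [Zha21] | $n=m$, $\varepsilon_1=\varepsilon_2=\varepsilon$ | $n\gtrsim k^{2/3}+\sqrt{k/\varepsilon}$ |
| [ADKR19] | $\varepsilon_1=\varepsilon_2=\varepsilon$ | $n\gtrsim\sqrt{k/\varepsilon}$, $\ m\gtrsim k^2/n^2$ |
| [CS24], upper bound | $\varepsilon_2\le\varepsilon_1$ | $n\gtrsim k^{2/3}+\sqrt{k/\varepsilon_1}$, $\ m\gtrsim n\varepsilon_1/\varepsilon_2$ |
| **This paper**, tight | any $\varepsilon_1,\varepsilon_2$ | $n\gtrsim\sqrt{k/\varepsilon_1}$, $\ m\gtrsim \dfrac{k^2}{n^2}+\dfrac{k}{n\varepsilon_2}+\dfrac{k^3}{n^4\varepsilon_2}$ |

*Table 1. Requirements under pure DP, for constant $\alpha,\beta$, privacy parameters at most $1$, and $\sqrt k\lesssim n\le\min\{m,k\}$.*

### 1.2 Comparison with existing works

**Lower bounds.** Conditions (C1) and (C2) are the known non-private requirements [DGKPP21]. For pure DP and constant $\beta$, condition (C3) is the private identity-testing bound of [ASZ18]. To our knowledge, the only earlier lower bounds for the heterogeneous central model were those inherited from these two problems. Both terms involving $\varepsilon_2$ in the last row of Table 1 are new as lower bounds.

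**Upper bounds.** The test of [CS24] needs both samples to have size at least of order $k^{2/3}/\alpha^{4/3}$, while ours works down to $n\asymp\sqrt k/\alpha^2$. For pure DP and constant $\beta$, subsampling combined with [ADKR19, Zha21] offers another route to our upper bound, so in that case the main contribution is the lower bound. Our test also attains the optimal dependence on $\beta$ for every pair of trade-off functions. Repeating a constant-error test does not achieve this, since it multiplies both sample sizes by $L$.

## 2 Related Work

Closeness testing with unequal samples was studied in [AJOS14, BV15, DK16], and with small error probability in [DGKPP21]. Private identity and closeness testing were developed in [CDK17, ADR18, ASZ18, ADKR19, Zha21]. For continuous data, there are private permutation tests [KS23] and recent minimax results for smooth densities [Kim26] and Wasserstein separation [LKP26].

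Our upper bound uses several earlier ideas.

- Our statistic generalizes the four-sample statistic of [DGKPP21], whose low sensitivity was exploited in [Zha21].
- Using a pilot sample to discount heavy symbols is the idea of flattening [DK16]. It was privatized by a different method in [ADKR19].
- Perturbing only an aggregate of resample statistics is the device of subsample-and-aggregate [NRS07] and of one-shot private resampling [PSLM26].
- Our noise is the canonical noise of Awan and Vadhan [AV23].

Our lower bounds use the random perturbations of [Pan08], the heavy and light symbols of [Val11, CDVV14], and the coupling method of [ASZ18]. Couplings are also combined with statistical indistinguishability in [Nar22]. The step specific to our setting is the choice of an intermediate law, in which $X$ follows the alternative and $Y$ given $X$ follows the null.

## 3 Preliminaries

Logarithms are natural, so $L>1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants. We write $\pi_t$ for the mass function of $\mathrm{Poi}(t)$, and $D_2(Q\|P)=\log\sum_xQ(x)^2/P(x)$.

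### 3.1 $f$-Differential privacy

Two datasets are neighbors if they differ by the replacement of one record. A *trade-off function* is a convex, continuous, nonincreasing $f:[0,1]\to[0,1]$ with $f(x)\le1-x$. It is *symmetric* if it equals its generalized inverse, and *nontrivial* if it is not identically $1-x$.

A mechanism is *$f$-DP* if, for all neighbors, every test between the two output laws with type I error $x$ has type II error at least $f(x)$ [DRS22]. This property is preserved by post-processing and by mixing over data-independent randomness. If an $f$-DP test has rejection probability $\varphi$, then
$$
\varphi(D')\ge f\big(1-\varphi(D)\big)\qquad\text{for all neighbors }D,D'. \tag{1}
$$
The map $t\mapsto f(1-t)$ is convex, nondecreasing and at most $t$.

### 3.2 The privacy radius

**Definition 3.1.** Let $\tau_0=1/2$ and $\tau_{i+1}=f(1-\tau_i)$. The *privacy radius* of $f$ is $r=\min\{i:\tau_i\le\beta/4\}$.

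By (1), an $f$-DP test needs at least $r$ record changes to move its rejection probability from $1/2$ down to $\beta/4$. Solving the recursion gives the following values.

| Requirement | Radius |
|---|---|
| public ($f\equiv0$) | $1$ |
| $\varepsilon$-DP | $\lceil\varepsilon^{-1}\log(2/\beta)\rceil$ |
| $(\varepsilon,\delta)$-DP, with $\delta'=\delta/(e^\varepsilon-1)$ | $\big\lceil\varepsilon^{-1}\log\frac{1/2+\delta'}{\beta/4+\delta'}\big\rceil$ |
| $(0,\delta)$-DP | $\lceil(1/2-\beta/4)/\delta\rceil$ |
| $\mu$-Gaussian DP | $\lceil\Phi^{-1}(1-\beta/4)/\mu\rceil$ |

**Proposition 3.2 (Canonical noise [AV23]).** For every symmetric nontrivial trade-off function $f$, there is a continuous random variable $\xi$, symmetric about zero, with two properties.

1. If a real statistic $S$ changes by at most $s$ between neighbors, then $S+s\xi$ is $f$-DP.
2. For $x\ge1$, we have $\mathbb P(\xi>x)=f\big(1-\mathbb P(\xi>x-1)\big)$.

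It follows that $\mathbb P(\xi>i)=\tau_i$. Hence $r$ is finite, and $\mathbb P(\xi>r)=\mathbb P(\xi<-r)\le\beta/4$.

## 4 An optimal private test

A test with unequal samples must discount the symbols that are heavy under $q$, since these contribute most of the variance. The difficulty is to discount them without making the statistic sensitive to the records that reveal which symbols are heavy. We do this by letting a pilot count set the width of a smoothing window.

### 4.1 The smoothed overlap statistic

For integers $a,b\ge0$ and $x\in\mathbb Z$, let $I_{a,b}(x)=\mathbf 1\{a>x\}-\mathbf 1\{b>x\}$. This is the signed indicator of an interval of $|a-b|$ integers. For nonnegative integers $a,b,a',b',w$, define
$$
z(a,b,a',b',w)=\frac1{2w+1}\sum_{u=-w}^{w}\ \sum_{x\in\mathbb Z}I_{a,b}(x)\,I_{a',b'}(x+u).
$$
We apply this to each symbol. The counts $a,a'$ come from $p$, and the counts $b,b',w$ come from $q$. At $w=0$ the value is $\frac12(|a-b'|+|b-a'|-|a-a'|-|b-b'|)$, which is the statistic of [DGKPP21] up to scaling and relabeling.

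**Lemma 4.1 (Increments).** Increasing any one argument of $z$ by $1$ changes its value by at most
$$
\min\Big\{1,\ \frac{a+b+a'+b'}{2w+1}\Big\}.
$$

In the next two lemmas, $A,A'\sim\mathrm{Poi}(\lambda)$, $B,B'\sim\mathrm{Poi}(\mu)$ and $W\sim\mathrm{Poi}(\omega)$ are independent. We put $Z=z(A,B,A',B',W)$, $\Delta=\lambda-\mu$ and $s=\lambda+\mu$.

**Lemma 4.2 (Mean).** If $\Delta=0$, then $\mathbb EZ=0$. In general,
$$
\mathbb EZ\ge\frac{\Delta^2}{15\,(1+\omega+\sqrt s+|\Delta|)} .
$$

**Lemma 4.3 (Concentration).** For $|\theta|\le1/8$,
$$
\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\lesssim\frac{\theta^2s^2}{1+\omega+s}.
$$

### 4.2 The algorithm

One evaluation of the statistic needs about $M$ records of $Y$. We evaluate it on about $m/M$ disjoint blocks of $Y$, reusing $X$ each time. The average has sensitivity $O(1)$ in $X$ and $O(M/m)$ in $Y$. Below, $K\ge1$ is a universal constant.

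> **Algorithm 1 (Block overlap test).**
>
> 1. Set $\nu=n/8$, $\Lambda=KM_0$, $m_0=\max\{n,\lceil8\Lambda\rceil\}$, $J=\lfloor m/m_0\rfloor$ and $\gamma=G/480$.
> 2. Independently draw $n_1,n_2,n_3,n_4\sim\mathrm{Poi}(\nu)$ and $n_5\sim\mathrm{Poi}(\Lambda)$. If $n_1+n_2>n$ or $n_3+n_4+n_5>m_0$, accept and stop.
> 3. Let $A,A'$ be the histograms of consecutive segments of $X$ of lengths $n_1,n_2$.
> 4. Take $J$ disjoint blocks of $Y$, each of length $m_0$. In block $j$, let $B,B',W$ be the histograms of consecutive segments of lengths $n_3,n_4,n_5$, and compute $T_j=\sum_{i=1}^kz(A_i,B_i,A_i',B_i',W_i)$.
> 5. Let $\bar T=J^{-1}\sum_jT_j$. Draw independent canonical noises $\xi_1,\xi_2$ for $f_1,f_2$. Reject if and only if $\bar T+2\xi_1+(2/J)\xi_2>\gamma/2$.

A symbol absent from both $X$ and the current block contributes zero, and any other symbol costs $O(W_i+1)$ operations. This gives the running time $O(k+m)$.

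**Theorem 4.4 (Privacy and accuracy).** There are universal constants $K$ and $C$ such that, if (C1)–(C4) hold with $\kappa=C$, then Algorithm 1 is $(f_1,f_2)$-private and $(\alpha,\beta)$-accurate. This holds for all $\alpha\in(0,1]$.

The proofs for this section are in Appendix B.

## 5 Lower bounds

Throughout this section, assume that an $(\alpha,\beta)$-accurate $(f_1,f_2)$-private test exists, with parameters as in Theorem 1.2.

### 5.1 Combining a coupling with a divergence bound

We pass to a Poisson model. Let $\bar n=804n$ and $\bar m=804m$. Given weight vectors $p,q\in\mathbb R_+^k$, each of total mass at least $1/2$, we observe independent counts $U_i\sim\mathrm{Poi}(\bar np_i)$ and $V_i\sim\mathrm{Poi}(\bar mq_i)$.

A pair of priors on such $(p,q)$ is *admissible* if:

- under the null prior, $p=q$ almost surely;
- under the alternative prior, the normalizations of $p$ and $q$ are at total variation distance at least $\alpha$, with probability at least $3/4$.

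Let $P_0$ and $P_1$ be the resulting laws of $(U,V)$. A *$U$-coupling* of two laws is a coupling under which $V$ is unchanged. Its *cost* is the expected $\ell_1$ change in $U$. A *$V$-coupling* is defined symmetrically.

**Lemma 5.1 (Transfer).** We have $n\alpha^2\ge L/100$. Moreover, fix an admissible pair. Suppose a law $Q$ has a $U$-coupling with $P_1$ of cost at most $r_1/4$, or a $V$-coupling with $P_1$ of cost at most $r_2/4$. Then $D_2(Q\|P_0)>L$.

Taking $Q=P_1$ gives a non-private bound, and taking $Q=P_0$ gives the usual coupling bound. Condition (C4) needs a law between the two.

### 5.2 Three hard instances

Let $\bar\alpha=100\alpha\le1/2$, and let the $\sigma_i$ be independent uniform signs. Each symbol receives its weights independently, as follows.

| Instance | Null $(p_i,q_i)$ | Alternative $(p_i,q_i)$ |
|---|---|---|
| One-sided | $\big(\frac1k,\frac1k\big)$ | $\big(\frac{1+\bar\alpha\sigma_i}k,\frac1k\big)$ |
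| Mirrored | $\big(\frac{1+\bar\alpha\sigma_i}k,\frac{1+\bar\alpha\sigma_i}k\big)$ | $\big(\frac{1+\bar\alpha\sigma_i}k,\frac{1-\bar\alpha\sigma_i}k\big)$ |
| Heavy–light, $H\le k/2$ | $\big(\frac1H,\frac1H\big)$ with probability $\frac Hk$, otherwise one-sided | $\big(\frac1H,\frac1H\big)$ with probability $\frac Hk$, otherwise one-sided |

In the mirrored instance, each sample alone has the same law under both hypotheses. Only their correlation carries information, and that correlation can be reversed by editing $Y$. This leads to $r_2\lesssim Gm/n$.

In the heavy–light instance, the alternative creates about $G$ extra collisions in $X$. When $H$ is a small multiple of $M_0$, these are masked by collisions on heavy symbols. A test must therefore consult $Y$ to learn that the colliding symbols are light. Making those symbols look heavy in $Y$ costs about $m/H$ records each, which leads to $r_2\lesssim Gm/M_0$.

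**Theorem 5.2 (Necessity).** Conditions (C1)–(C4) hold with a universal constant $\kappa=c>0$.

The proofs for this section are in Appendix C. Theorems 4.4 and 5.2 together give Theorem 1.2.

## 6 Applications

In this section, "if and only if" means that the conditions are necessary with small universal constants and sufficient with large ones. The parameter ranges are those of Theorem 1.2. The proofs are in Appendix D.

### 6.1 Pure privacy and public data

**Corollary 6.1.** An accurate test that is $\varepsilon_1$-DP in $X$ and $\varepsilon_2$-DP in $Y$ exists if and only if (C1) and (C2) hold and
$$
\min\{n\varepsilon_1,\,m\varepsilon_2\}\gtrsim L\Big(\frac1\alpha+\frac{\sqrt k}{\alpha^2\sqrt n}+\frac{k}{\alpha^2n}\Big),
\qquad
m\varepsilon_2\gtrsim\frac{k^3L^2}{\alpha^6n^4}.
$$
A public sample corresponds to $\varepsilon_j=\infty$.

For constant $\alpha$ and $\beta$, the privacy cost in $m$ falls as $n^{-4}$ until $n$ reaches $k^{2/3}$. It then falls as $n^{-1}$ until $n$ reaches $k$. At the smallest feasible size $n\asymp\sqrt k$, the private sample needs order $k/\varepsilon_2$ records when $\varepsilon_2\le1$.

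### 6.2 A common privacy requirement

**Corollary 6.2.** If $f_1=f_2$ has radius $r$, then an accurate private test exists if and only if
$$
n\gtrsim\frac{\sqrt{kL}+L}{\alpha^2}+\frac{k\sqrt L}{\alpha^2\sqrt m}+\frac{\sqrt{kr}}{\alpha}+\frac{k^{1/3}r^{2/3}}{\alpha^{4/3}}+\frac r\alpha .
$$

### 6.3 Adaptive corruptions

Call a test *$(t_1,t_2)$-robust* if it remains $(\alpha,\beta)$-accurate against an adversary who sees both samples and then replaces at most $t_1$ records of $X$ and at most $t_2$ records of $Y$.

**Corollary 6.3.** Let $t_1,t_2\ge1$ and $\beta\le1/6$. A $(t_1,t_2)$-robust test exists if and only if (C1)–(C4) hold with $t_j$ in place of $r_j$.

In particular, a common corruption fraction $\zeta\ge1/n$ can be tolerated if and only if (C1) and (C2) hold, $\zeta\lesssim\alpha$, and
$$
n\gtrsim\frac{\zeta k}{\alpha^2}+\frac{\zeta^2k}{\alpha^4}+\frac{(\zeta k^3L)^{1/4}}{\alpha^{3/2}} .
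$$

The last term persists however large $m$ is. For constant $\alpha,\beta$ and $\zeta=k^{-0.4}$, it forces $n\gtrsim k^{0.65}$. By comparison, tolerant identity testing fixes the perturbation before $X$ is drawn, and it needs only $\tilde O(\sqrt k+\zeta k)=\tilde O(k^{0.6})$ samples [CJKL22]. A gap between adaptive and oblivious corruptions was previously found for Gaussian mean testing [CHLLN23].

## 7 Conclusion

Four conditions describe private closeness testing in the central model, for any pair of sample sizes and privacy requirements. The fourth shows that a small first sample makes privacy for the second sample more expensive, through two separate mechanisms.

We have not optimized constants, and the lower bound assumes $\alpha\le1/200$. We do not settle the shuffle model considered in [CS24], or the case of privacy levels that vary within a sample.

---

# Appendix

Appendix A collects facts about Poisson variables. Appendix B analyzes the test, Appendix C proves the lower bounds, and Appendix D derives the corollaries.

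## A Auxiliary results

### A.1 Poisson identities

Direct calculation gives
$$
\partial_t\,\mathbb P(\mathrm{Poi}(t)>x)=\pi_t(x),\qquad
\partial_t\pi_t(x)=\pi_t(x-1)-\pi_t(x)=\pi_t(x)\,\frac{x-t}t, \tag{2}
$$
$$
\sum_x\frac{\pi_s(x)\pi_t(x)}{\pi_u(x)}=\exp\Big(\frac{(s-u)(t-u)}u\Big). \tag{3}
$$
By (2), $\|\partial_t\pi_t\|_1\le\min\{2,t^{-1/2}\}$ and $\|\partial_t^2\pi_t\|_1\le4$.

We use the Chernoff bounds
$$
\mathbb P(\mathrm{Poi}(t)\ge x)\le e^{(e-1)t-x},\qquad \mathbb P(\mathrm{Poi}(t)\le t-x)\le e^{-x^2/(2t)}\qquad(x\ge0).
$$

Under the quantile coupling, integer-valued variables $N,N'$ satisfy
$$
\mathbb E|N-N'|=\sum_x|\mathbb P(N>x)-\mathbb P(N'>x)|.
$$
In particular, the mixtures $w\pi_s+(1-w)\pi_t$ and $w'\pi_s+(1-w')\pi_t$ can be coupled at expected distance
$$
|w-w'|\,|s-t|. \tag{4}
$$

### A.2 An exponential moment bound

Let $F$ be a function of finitely many independent Poisson variables with means $\lambda_j$. Let $\nabla_jF$ be the change in $F$ when the $j$th variable is increased by one. Write $\mathrm{Ent}(S)=\mathbb E[S\log S]-\mathbb ES\log\mathbb ES$. Wu's inequality [Wu00] states that
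$$
\mathrm{Ent}(e^F)\le\mathbb E\Big[e^F\sum_j\lambda_j\,\Psi(\nabla_jF)\Big],\qquad\Psi(u)=ue^u-e^u+1 .
$$
The next lemma follows from it by the argument of [BG99].

**Lemma A.1.** Suppose $|\nabla_jF|\le1$ for all $j$, and let $\Gamma=\sum_j\lambda_j(\nabla_jF)^2$. Then $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{2\Gamma}$.

*Proof.* All expectations below are finite, because $F$ grows at most linearly and $\Gamma$ is bounded. For $u\le1$ we have $\Psi(u)=u^2\int_0^1ve^{uv}\,dv\le u^2$.

Let $\ell=\log\mathbb Ee^{2\Gamma}$ and $t\in(0,1]$. Wu's inequality and the variational formula for entropy give
$$
\mathrm{Ent}(e^{tF})\le t^2\,\mathbb E[\Gamma e^{tF}]\le\frac{t^2}2\Big(\mathrm{Ent}(e^{tF})+\ell\,\mathbb Ee^{tF}\Big).
$$
Hence $\mathrm{Ent}(e^{tF})\le t^2\ell\,\mathbb Ee^{tF}$. Equivalently, $t^{-1}\log\mathbb Ee^{tF}$ has derivative at most $\ell$. This function tends to $\mathbb EF$ as $t\to0$, so integrating over $(0,1]$ proves the claim. ∎

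## B Privacy and accuracy of Algorithm 1

### B.1 Proof of Lemma 4.1

Let $N=a+b+a'+b'$ and $R=2w+1$.

Increasing $a$ adds the indicator of $\{a\}$ to $I_{a,b}$. The change in $z$ is $R^{-1}\sum_{|u|\le w}I_{a',b'}(a+u)$, whose magnitude is at most $\min\{1,|a'-b'|/R\}$. The arguments for $b$, $a'$ and $b'$ are the same.

For $w$, write $o(u)=\sum_xI_{a,b}(x)I_{a',b'}(x+u)$ and $\bar o=\frac12\big(o(w+1)+o(-w-1)\big)$. Increasing $w$ changes $z$ by
$$
\frac{2}{R+2}\,(\bar o-z).
$$
Up to a sign that does not depend on $u$, the value $o(u)$ is the size of the intersection of one interval with a shift of another. This has two consequences.

- The function $o$ is $1$-Lipschitz. So $|\bar o-o(u)|\le w+1$ for $|u|\le w$, and the change is at most $(2w+2)/(2w+3)<1$.
- All values of $o$ have the same sign and have magnitude at most $\min\{|a-b|,|a'-b'|\}\le N/2$. So $|\bar o-z|\le N/2$, and the change is at most $N/R$. ∎

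The same description gives two bounds that we use below:
$$
|z|\le N,\qquad |z|\le\frac{|a-b|\,|a'-b'|}R\le\frac{N^2}{R}\,\mathbf 1\{N\ge2\}. \tag{5}
$$

### B.2 Proof of Lemma 4.2

Let $S$ be Poisson with a mean drawn uniformly between $\mu$ and $\lambda$, and let $S'$ be an independent copy. By (2), $\mathbb EI_{A,B}(x)=\Delta\,\mathbb P(S=x)$. Independence then gives
$$
\mathbb E[Z\mid W=w]=\Delta^2\,\frac{\mathbb P(|S-S'|\le w)}{2w+1}.
$$
This vanishes when $\Delta=0$.

The standard deviation of $S$ is $\sigma=(s/2+\Delta^2/12)^{1/2}\le\sqrt s+|\Delta|$. Partition $\mathbb Z$ into cells of $w+1$ consecutive integers. The interval $\mathbb ES\pm2\sigma$ has probability at least $3/4$ and meets at most $4\sigma/(w+1)+2$ cells. By Cauchy–Schwarz, $S$ and $S'$ fall in the same cell with probability at least
$$
\frac{9}{16}\cdot\frac{w+1}{4\sigma+2(w+1)} .
$$
Therefore $\mathbb E[Z\mid W=w]\ge\Delta^2/\big(15(1+w+\sigma)\big)$. The right side is convex in $w$, so Jensen's inequality completes the proof. ∎

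### B.3 Proof of Lemma 4.3

Let $\rho=1+\omega$, $R=2W+1$ and $N=A+B+A'+B'$. Then $N\sim\mathrm{Poi}(2s)$ is independent of $R$.

*Case 1: $s\le1$.* By $e^x\le1+x+x^2e^{|x|}$ and (5),
$$
\mathbb Ee^{\theta Z}\le1+\theta\,\mathbb EZ+\theta^2\,\mathbb E\big[N^4e^N\mathbf 1\{N\ge2\}\big]\,\mathbb E[R^{-2}].
$$
The expectation involving $N$ is $O(s^2)$. Also $\mathbb E[R^{-2}]\le\mathbb E[(W+1)^{-1}]\le2/\rho$. Taking logarithms gives the claim, since $\rho\ge(\rho+s)/2$.

In the remaining cases we apply Lemma A.1 to $F=\theta Z$. By Lemma 4.1,
$$
\Gamma\le\theta^2(2s+\omega)\min\{1,N/R\}^2 .
$$

*Case 2: $s\ge\rho$.* Here $2\Gamma\le6\theta^2s\le12\theta^2s^2/(\rho+s)$, which gives the claim.

*Case 3: $1<s<\rho$.* Here $2\Gamma\le6\theta^2\Xi$, where $\Xi=\rho\min\{1,N/R\}^2$. Since $6\theta^2\le1/10$, Jensen's inequality gives
$$
\log\mathbb Ee^{2\Gamma}\le60\,\theta^2\log\mathbb Ee^{\Xi/10}.
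$$
It remains to show that $\log\mathbb Ee^{\Xi/10}\lesssim s^2/\rho$.

The event $R<\rho/2$ implies $W<\omega/4$, so it has probability at most $e^{-\omega/4}$. Since $\Xi\le\rho$, its contribution to $\mathbb Ee^{\Xi/10}$ is at most $e^{\rho/10-\omega/4}=O(1/\rho)$.

Next let $N_+=(N-4s)_+$. The Chernoff bound gives $\mathbb P(N_+\ge x)\le e^{-x}$. On the event $R\ge\rho/2$,
$$
\Xi\le\min\Big\{\rho,\frac{4N^2}\rho\Big\}\le\frac{128s^2}\rho+\Xi',\qquad
\Xi':=\min\Big\{\rho,\frac{8N_+^2}\rho\Big\}\le3N_+ .
$$
Using $e^x\le1+xe^x$, we get
$$
\mathbb Ee^{\Xi'/10}\le1+\rho^{-1}\,\mathbb E\big[N_+^2e^{0.3N_+}\big]=1+O(1/\rho).
$$
Altogether, $\mathbb Ee^{\Xi/10}\le e^{13s^2/\rho}\big(1+O(1/\rho)\big)$. Since $s>1$, the logarithm of this is $O(s^2/\rho)$. ∎

### B.4 Proof of Theorem 4.4

We first choose $K$ large, and then choose $C\ge8K$ large in terms of $K$.

Condition (C1) gives $\Lambda\le Kk/C^2\le k$. Condition (C2) and $n\le m$ give $m_0\le m$, so $J\ge1$. Since $m_0\le n+8\Lambda\le8KM$,
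$$
J\ge\frac{m}{2m_0}\ge\frac{m}{16KM}. \tag{6}
$$

**Privacy.** The lengths $n_1,\dots,n_5$ are independent of the data, so fix them. Replacing one record lowers at most one count and raises at most one count. By Lemma 4.1, it changes any $T_j$ by at most $2$. A record of $Y$ affects at most one $T_j$.

Thus $\bar T$ has sensitivity $2$ in $X$ and $2/J$ in $Y$. By Proposition 3.2, the term $2\xi_1$ gives $f_1$-DP in $X$, and the term $(2/J)\xi_2$ gives $f_2$-DP in $Y$. In each case, adding the other noise and thresholding is post-processing.

**Early stopping.** The sum $n_1+n_2$ has mean $n/4$, and the sum $n_3+n_4+n_5$ has mean at most $3m_0/8$. So Step 2 stops with probability at most $2e^{-n/3}\le\beta/4$.

For the analysis, extend $X$ and every block of $Y$ by fresh draws, so that the $T_j$ are defined even when Step 2 stops. Each $T_j$ then has the law of $T=\sum_iZ_i$. Here the $Z_i$ are independent and distributed as in Lemmas 4.2 and 4.3, with
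$$
\lambda_i=\nu p_i,\qquad\mu_i=\nu q_i,\qquad\omega_i=\Lambda q_i .
$$

**The mean.** If $p=q$, then $\mathbb ET=0$. If $\mathrm{TV}(p,q)\ge\alpha$, then $D:=\sum_i|\Delta_i|\ge n\alpha/4$. We also have $\sum_i\sqrt{s_i}\le\sqrt{kn}$. Lemma 4.2 and Cauchy–Schwarz give
$$
\mathbb ET\ge\frac{D^2}{15\,(k+\Lambda+\sqrt{kn}+D)}\ge\frac{G}{480}=\gamma .
$$
The second step uses $\Lambda\le k$ and the fact that the middle expression increases with $D$.

**Exponential moments.** We have
$$
s_i^2\le8\mu_i^2+2\Delta_i^2,\qquad 1+\omega_i+\sqrt{s_i}+|\Delta_i|\le2(1+\omega_i+s_i).
$$
With Lemma 4.2, these give
$$
\sum_i\frac{s_i^2}{1+\omega_i+s_i}\le8\sum_{i:\,q_i>0}\frac{\mu_i^2}{\omega_i+\mu_i}+60\,\mathbb ET=8v+60\,\mathbb ET,
$$
where $v=\nu^2/(\nu+\Lambda)\le\min\{n,\,n^2/\Lambda\}$.

Now apply convexity of the exponential to the average $\bar T$, followed by Lemma 4.3. For a universal constant $C_1$ and all $|\theta|\le1/8$,
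$$
\log\mathbb Ee^{\theta(\bar T-\mathbb ET)}\le\log\mathbb Ee^{\theta(T-\mathbb ET)}\le C_1\theta^2(v+\mathbb ET). \tag{7}
$$

**Tails.** Note that $G\ge\frac13\min\{n^2\alpha^2/k,\ n^{3/2}\alpha^2/\sqrt k,\ n\alpha\}$. By (C1), each of these three quantities is at least $CL$, and the squares of the last two are at least $CnL$. The square of the first equals $KLn^2/\Lambda$. Hence
$$
G\ge KL/3,\qquad G^2\ge KLv/9 .
$$
Set $\theta=24L/\gamma$. For $K$ large enough, these bounds imply $\theta\le1/8$, $C_1\theta\le1/16$ and $C_1\theta v\le\gamma/16$.

Under the null, (7) gives $\mathbb P(\bar T>\gamma/4)\le e^{-3\theta\gamma/16}$. Under the alternative, it gives
$$
\mathbb P(\bar T<3\gamma/4)\le\exp\Big(\tfrac34\theta\gamma-\tfrac{15}{16}\theta\,\mathbb ET+\tfrac1{16}\theta\gamma\Big)\le e^{-\theta\gamma/8}.
$$
Both probabilities are at most $e^{-3L}\le\beta/4$.

**Noise.** By (C3), (C4) and (6), for $C$ large enough,
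$$
2r_1+\frac{2r_2}J\le\frac{(2+32K)\,G}{C}<\frac\gamma4 . \tag{8}
$$
Under either hypothesis, an error therefore requires one of four events: early stopping, the tail event for $\bar T$, or $\xi_1$ or $\xi_2$ exceeding its radius in the unfavorable direction. Each has probability at most $\beta/4$. ∎

## C Proofs of the lower bounds

### C.1 Proof of Lemma 5.1

**Reducing the error.** Run the assumed test on $201$ disjoint pairs of samples and take the majority. A changed record affects only one run, so the resulting test $\varphi^\star$ is $(f_1,f_2)$-private. Its errors are at most $(4\beta(1-\beta))^{201/2}\le\beta^{10}$, because $4\beta(1-\beta)\le\beta^{1/10}$ for $\beta\le1/3$.

Take $q=(\frac12,\frac12,0,\dots,0)$, and compare $p=q$ with $p=(\frac12+\alpha,\frac12-\alpha,0,\dots,0)$. Cauchy–Schwarz gives
$$
(1-\beta^{10})^2\le\beta^{10}(1+4\alpha^2)^{201n}.
$$
So $804\,n\alpha^2\ge9L$, which proves the first claim. In particular, $m\ge n\ge L$.

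**Passing to histograms.** Given $U$, assign independent uniform priorities to its points and keep the $201n$ points of highest priority. If there are too few points, pad with the symbol $1$. Arrange the result in uniformly random order. Process $V$ in the same way, keeping $201m$ points. Let $\psi(U,V)$ be the probability that $\varphi^\star$ rejects the resulting input.

The weight vectors have mass at least $1/2$, so the totals of $U$ and $V$ have means at least $402n$ and $402m$. Padding therefore occurs with probability at most $2e^{-201n/4}\le2\beta^{10}$. Conditional on no padding, the input is i.i.d. from the normalized weights. So $\psi$ has errors at most $3\beta^{10}\le\beta^9$.

Adding or removing one point of $U$ changes the retained multiset by at most one replacement. The two random orderings can then be coupled to differ in at most one position. By (1) and Jensen's inequality,
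$$
\psi(U',V)\ge f_1\big(1-\psi(U,V)\big)\qquad\text{whenever }\|U-U'\|_1=1 .
$$
Iterating shows that $\psi(U,V)\ge1/2$ and $\|U-U'\|_1<r_1$ together imply $\psi(U',V)>\beta/4$. The same holds for $V$, with $r_2$.

**Transfer.** By admissibility and Markov's inequality, $P_1(\psi<1/2)\le1/4+2\beta^9\le1/2$. The assumed coupling has distance at least $r_j$ with probability at most $1/4$. Thus $Q(\psi>\beta/4)\ge1/4$, and $\mathbb E_Q\psi\ge\beta/16$.

If $D_2(Q\|P_0)\le L$, then Cauchy–Schwarz gives
$$
\frac{\beta^2}{256}\le(\mathbb E_Q\psi)^2\le e^{L}\,\mathbb E_{P_0}\psi\le\beta^8 .
$$
This is false for $\beta\le1/3$. ∎

### C.2 Admissibility of the instances

**Lemma C.1.** There is a universal $k_0$ such that the three instances of Section 5.2 are admissible for $k\ge k_0$.

*Proof.* Every weight is at least $1/(2k)$, so the total masses are at least $1/2$. The null priors have $p=q$.

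Under an alternative prior, let $S_+$ and $S_-$ be the sets of non-heavy symbols with signs $+1$ and $-1$. Each has a binomial size with mean at least $k/4$. For $k\ge k_0$, both sizes are at least $k/5$ with probability at least $7/8$. The total heavy mass has mean at most $1$, so it is at most $8$ with probability at least $7/8$.

Suppose both events hold, and let $\bar p,\bar q$ be the normalized weights. In all three instances, $\bar q(S_\pm)\ge1/45$. The ratio $\bar p_i/\bar q_i$ takes a constant value $u_\pm$ on $S_\pm$, and $u_-/u_+\le1-\bar\alpha$. Considering $u_+\ge1$ and $u_+<1$ separately gives
$$
|u_+-1|+|u_--1|\ge1-u_-/u_+\ge\bar\alpha .
$$
Hence $\mathrm{TV}(\bar p,\bar q)\ge\bar\alpha/90\ge\alpha$. ∎

### C.3 Proof of Theorem 5.2

**Step 1: two symbols.** The two-point instance in Section C.1 is admissible, and it has a $U$-coupling between $P_1$ and $P_0$ of cost $2\alpha\bar n$. Perturbing $q$ instead of $p$ gives a $V$-coupling of cost $2\alpha\bar m$. Lemma 5.1, applied with $Q=P_0$, yields
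$$
n\gtrsim L/\alpha^2,\qquad r_1\lesssim n\alpha,\qquad r_2\lesssim m\alpha. \tag{9}
$$

Suppose $k<k_0$. Then the first bound in (9) implies (C1), $G\asymp n\alpha$ and $M_0\lesssim n$. The other three conditions follow from (9) and $m\ge n$.

From now on, assume $k\ge k_0$. Put
$$
\lambda=\frac{\bar n}k,\qquad\mu=\frac{\bar m}k,\qquad\pi_\pm=\pi_{\lambda(1\pm\bar\alpha)},\qquad d=\frac{\pi_++\pi_-}2-\pi_\lambda,\qquad\eta=\frac4{1+\sqrt\lambda}.
$$
By (2), $\|\partial_t\pi_t\|_1\le\eta$ for all $t\ge\lambda/2$. Taylor's formula with integral remainder then gives
$$
\|\pi_+-\pi_-\|_1\le2\bar\alpha\lambda\eta,\qquad
\sum_x\Big|\sum_{y>x}d(y)\Big|\le\tfrac12\bar\alpha^2\lambda^2\eta,\qquad
\|d\|_1\le2\bar\alpha^2\lambda^2. \tag{10}
$$
All laws below are products over the symbols, so divergences and coupling costs add.

**Step 2: the one-sided instance.** Under both hypotheses, $V$ has the same law and is independent of $U$. The count $U_i$ has law $\pi_\lambda$ under the null and $\pi_\lambda+d$ under the alternative. By (3),
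$$
D_2(P_1\|P_0)=k\log\cosh(\bar\alpha^2\lambda)\le\tfrac12k\bar\alpha^4\lambda^2 .
$$
Lemma 5.1 with $Q=P_1$ gives $n\gtrsim\sqrt{kL}/\alpha^2$. Together with (9), this is (C1).

By (10), coupling quantiles in each coordinate gives a $U$-coupling of $P_1$ and $P_0$ of cost at most $\frac12k\bar\alpha^2\lambda^2\eta$. Lemma 5.1 with $Q=P_0$ gives
$$
r_1\lesssim\frac{n^2\alpha^2}{k+\sqrt{kn}}.
$$
Together with (9), this is (C3).

**Step 3: the mirrored instance.** Under both hypotheses, $U_i$ has law $(\pi_++\pi_-)/2$. Let $w(x)=\pi_+(x)/(\pi_+(x)+\pi_-(x))$.

Given $U_i=x$, the null law of $V_i$ is
$$
w(x)\,\pi_{\mu(1+\bar\alpha)}+(1-w(x))\,\pi_{\mu(1-\bar\alpha)}.
$$
Under the alternative, the two mixture weights are exchanged. By (4) and (10), there is a $V$-coupling of $P_1$ and $P_0$ of cost
$$
2k\bar\alpha\mu\,\mathbb E|2w(U_1)-1|=k\bar\alpha\mu\,\|\pi_+-\pi_-\|_1\le2k\bar\alpha^2\lambda\mu\eta\lesssim\frac{nm\alpha^2}{k+\sqrt{kn}} .
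$$
Lemma 5.1 and (9) now give
$$
r_2\lesssim Gm/n. \tag{11}
$$

**Step 4: the heavy–light instance.** Set $H=c_*M_0$ and $h=H/k$, where $c_*\in(0,1]$ is a small universal constant chosen below. Condition (C1) gives $M_0\lesssim k$, so we may assume $h\le1/2$.

If $H<\bar n$, then $M_0\lesssim n\le m$ and $M\asymp n$. In that case (C2) holds, and (11) is (C4). So assume $H\ge\bar n$. The rates of a heavy symbol are
$$
\lambda_H=\frac{\bar n}H=\frac\lambda h\le1,\qquad\mu_H=\frac{\bar m}H=\frac\mu h .
$$
Let $\mathsf p_0$ and $\mathsf p_1$ be the laws of a single pair $(U_i,V_i)$ under the two hypotheses. Then
$$
\mathsf p_0(x,y)=h\,\pi_{\lambda_H}(x)\pi_{\mu_H}(y)+(1-h)\,\pi_\lambda(x)\pi_\mu(y),
$$
$$
\mathsf p_1(x,y)=\mathsf p_0(x,y)+(1-h)\,d(x)\pi_\mu(y).
$$
We write $\mathsf p_j(x)$ for the marginal law of $U_i$.

*Heavy symbols mask the perturbation.* Define
$$
S=\sum_x\frac{d(x)^2}{h\,\pi_{\lambda_H}(x)} .
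$$
Expanding the exponential in (3) gives $hS=\sum_{j\ge0}c_j^2/(\lambda_H^{\,j}\,j!)$, where
$$
c_j=\tfrac12\big[(\lambda+\bar\alpha\lambda-\lambda_H)^j+(\lambda-\bar\alpha\lambda-\lambda_H)^j\big]-(\lambda-\lambda_H)^j .
$$
We have $c_0=c_1=0$. Since $\lambda\pm\bar\alpha\lambda\in[0,\lambda_H]$, Taylor's formula gives $|c_j|\le\binom j2\bar\alpha^2\lambda^2\lambda_H^{\,j-2}$ for $j\ge2$. Using $\lambda_H\le1$, we obtain
$$
kS\lesssim\frac{k\bar\alpha^4\lambda^4}{h\lambda_H^2}=\frac{\bar\alpha^4\bar n^2H}{k^2}\asymp c_*L .
$$
Fix $c_*$ small enough that $e\,kS\le L$.

*Proof of (C2).* Bound $\mathsf p_0(x,y)$ from below by its heavy component. By (3),
$$
\chi^2(\mathsf p_1\|\mathsf p_0)\le S\exp\big((\mu_H-\mu)^2/\mu_H\big)\le Se^{\mu_H}.
$$
If $\mu_H\le1$, this gives $D_2(P_1\|P_0)\le L$, contradicting Lemma 5.1. Hence $\bar m>H$, which is (C2).

*Proof of (C4).* Let $Q$ be the product over all symbols of the intermediate law
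$$
\mathsf q(x,y)=\mathsf p_1(x)\,\mathsf p_0(y\mid x).
$$
Its likelihood ratio against $\mathsf p_0$ depends only on $x$. Therefore
$$
\chi^2(\mathsf q\|\mathsf p_0)=\sum_x\frac{(\mathsf p_1(x)-\mathsf p_0(x))^2}{\mathsf p_0(x)}\le S,
$$
and so $D_2(Q\|P_0)\le L$. By Lemma 5.1, every $V$-coupling of $P_1$ and $Q$ has cost greater than $r_2/4$.

We now construct such a coupling. Under $\mathsf p_j$, the law of $V_i$ given $U_i=x$ is a mixture of $\pi_{\mu_H}$ and $\pi_\mu$. The weight on $\pi_{\mu_H}$ is
$$
w_j(x)=\frac{h\,\pi_{\lambda_H}(x)}{\mathsf p_j(x)} .
$$
Since $\mathsf p_1(x)w_1(x)=\mathsf p_0(x)w_0(x)$, we have
$$
\mathsf p_1(x)\,|w_1(x)-w_0(x)|=w_0(x)\,|\mathsf p_0(x)-\mathsf p_1(x)|\le|d(x)| .
$$
By (4) and (10), there is a $V$-coupling of $P_1$ and $Q$ of cost at most
$$
k\mu_H\|d\|_1\le2k\mu_H\bar\alpha^2\lambda^2\lesssim\frac m{M_0}\cdot\frac{n^2\alpha^2}k .
$$
Finally, $n\le H\le\min\{k,M_0\}$ implies $G\ge n^2\alpha^2/(3k)$ and $M\le2M_0$. Hence $r_2\lesssim Gm/M$, which is (C4). ∎

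## D Proofs of the corollaries

By definition,
$$
\frac nG=\frac1\alpha+\frac{\sqrt k}{\alpha^2\sqrt n}+\frac k{\alpha^2n}.
$$
Under (C1) we also have
$$
\frac MG\asymp\frac nG+\frac{k^3L}{\alpha^6n^4}. \tag{12}
$$
Indeed, if $n\le k$, then $M_0/G\asymp k^3L/(\alpha^6n^4)$. If $n>k$, then $M_0\lesssim k<n$, so both of these quantities are $O(n/G)$.

When (C1) and (C2) hold with a large constant $\kappa$, we have $G\ge\kappa L/3$ as in Section B.4, and also $m\ge M/2$.

**Proof of Corollary 6.1.** Here $r_j\asymp1+L/\varepsilon_j$. By the preceding remark, the requirements coming from the summand $1$ follow from (C1) and (C2). What remains of (C3) and (C4) is $n\varepsilon_1\gtrsim Ln/G$ and $m\varepsilon_2\gtrsim LM/G$. Substituting (12) gives the result. ∎

**Proof of Corollary 6.2.** Since $m\ge M/2$, condition (C4) follows from (C3) up to a factor of $2$. Solving (C1)–(C3) for $n$ gives the stated bound. ∎

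**Proof of Corollary 6.3.** For sufficiency, run Algorithm 1 without noise. The corruptions change $\bar T$ by at most $2t_1+2t_2/J$. This is less than $\gamma/4$ by the calculation in (8), so the accuracy proof in Section B.4 applies.

For necessity, we use the distance-based conversion from robustness to privacy [AUZ23, HKMN23]. Let $\varphi$ be a robust test, and let $\mathcal R=\{\varphi\ge1/2\}$. Writing $d_{\mathrm H}$ for Hamming distance, define
$$
\tilde\varphi(X,Y)=\Big(1-\min_{(X',Y')\in\mathcal R}\Big[\frac{d_{\mathrm H}(X,X')}{t_1}+\frac{d_{\mathrm H}(Y,Y')}{t_2}\Big]\Big)_+ .
$$
Changing one record of sample $j$ changes $\tilde\varphi$ by at most $1/t_j$. So $\tilde\varphi$ is $(0,1/t_j)$-DP in sample $j$, and the corresponding radius is of order $t_j$.

If $\tilde\varphi>0$, then the adversary can move the data into $\mathcal R$. Under the null, this has probability at most $2\beta$. Under the alternative, the uncorrupted data lie in $\mathcal R$ with probability at least $1-2\beta$, and then $\tilde\varphi=1$. Thus $\tilde\varphi$ is $(\alpha,2\beta)$-accurate. Theorem 5.2 applies, and $\log(1/(2\beta))\asymp L$.

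Finally, take $t_1=\zeta n$ and $t_2=\zeta m$. Since $M\ge n$, conditions (C3) and (C4) reduce to $\zeta M/G\lesssim1$. Substituting (12) gives the stated conditions. ∎
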